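# Quantile Guarantees for SOFTSAT: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a quantile of $d$ submodular objectives is a way to allocate resources fairly while ignoring a few outliers. The main result of Malherbe and Scaman (2022) states that their greedy algorithm SOFTSAT, given $\lceil\ln(4d)\rceil$ times the budget, reaches a fraction $\ln(2)/(\lceil pd\rceil\ln(4d))$ of the optimal $p$-quantile. In this note, we prove this result from the definitions by applying one elementary inequality twice: first to all the objectives, then to a single one. The proof improves the factor $\ln(2)/\lceil pd\rceil$ to $\ln(1+1/\lceil pd\rceil)$. It also closes a gap, since the published argument ends with a convexity inequality used in the wrong direction. Finally, we recover the two other guarantees of SOFTSAT from the same inequality.

## 1. Introduction

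Many allocation problems ask for one small set that performs well for several submodular objectives. The greedy algorithm handles their average (Nemhauser et al., 1978), whereas their minimum is inapproximable unless P = NP or the budget is relaxed (Krause et al., 2008). Malherbe and Scaman (2022), cited below as MS, proposed to maximize a quantile of the objectives by running the greedy algorithm on a soft minimum. They give three guarantees for this algorithm, called SOFTSAT. We regard their Proposition 4.5 as the main one, since it is the only bound on the quantile whose ratio does not depend on the objectives.

The published proof has several layers. It shows that a transform of the soft minimum is submodular, invokes the greedy theorem for enlarged budgets, compares the transform with the quantile, and then inverts and estimates the resulting expression. We work directly with the weights $e^{sF_i(S)}$, for which the result reduces to the linear inequality $(m+1)\theta\le m$. Here $m=\lceil pd\rceil$, and $\theta$ is the weight of the final quantile. Our contributions are: (1) a short proof of the main guarantee that uses neither the submodularity of an aggregate function nor any external theorem; (2) a constant at least as good as the announced one, which the published argument does not reach in general; (3) proofs of the two remaining guarantees from the same starting point.

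Section 2 fixes the notation, Section 3 states the inequality on which everything rests, and Section 4 gives the guarantees. Complete proofs are in Appendix A. A reader interested only in the main result needs only Proposition 3.1 and Theorem 4.3.

**Related work.** The closest work is MS, which contains the only earlier analysis of SOFTSAT that we know. The algorithm, its tuning and the three guarantees are theirs. So are the two counting estimates relating a quantile to a sum of exponentials, and the deduction of Corollary 4.2 from Proposition 4.1. SOFTSAT smooths the SATURATE algorithm of Krause et al. (2008), whose approach was extended to matroids by Anari et al. (2019). Our tools are classical. Comparing a greedy step with the elements of an optimal set goes back to Nemhauser et al. (1978), and Spaeh and Miyauchi (2025, Lemma 4.1) average over an optimal set objective by objective, as we do. Splitting a run into a phase of geometric progress and a phase of constant progress is a standard way to obtain the logarithmic bounds for greedy covering (Johnson, 1974; Lovász, 1975; Wolsey, 1982). What we add is the observation that, for quantiles, a single objective found by the pigeonhole principle drives the second phase.

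## 2. Problem Statement and Notation

**Setup.** Let $\mathcal V$ be a finite set, let $d\ge2$, and let $F_1,\dots,F_d:2^{\mathcal V}\to\mathbb R_+$ be non-decreasing submodular functions. We write $F=(F_1,\dots,F_d)$ and $S+v=S\cup\{v\}$. For $p\in(0,1]$ and $m=\lceil pd\rceil$, the quantile $Q_p(x)$ is the $m$-th smallest coordinate of $x\in\mathbb R^d$. Thus at least $m$ coordinates are at most $Q_p(x)$, and at most $m-1$ are strictly smaller. Given an integer $K\ge1$, the value to approximate is

$$Q^\star=\max_{|S|\le K}Q_p(F(S)),$$

and $S^\star$ denotes a set attaining it.

**The algorithm.** For $s<0$, the *biased expectation* of $x\in\mathbb R^d$ is

$$\mu_s(x)=\frac1s\ln\Big(\frac1d\sum_{i=1}^de^{sx_i}\Big).$$

It is at least $\min_ix_i$ and, by Jensen's inequality, at most the mean of $x$. SOFTSAT starts from $\hat S_0=\emptyset$ and obtains $\hat S_{t+1}$ by adding an element $v\notin\hat S_t$ that maximizes $\mu_s(F(\hat S_t+v))$. Ties are broken arbitrarily, and $\hat S_{t+1}=\hat S_t$ if no element is left. With budget $T$, the output is $\hat S_T$.

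**Preliminaries.** Submodularity is used only through the following inequality, valid for all $S,O\subseteq\mathcal V$:

$$\sum_{v\in O}\big(F_i(S+v)-F_i(S)\big)\ \ge\ F_i(S\cup O)-F_i(S)\ \ge\ F_i(O)-F_i(S).\tag{1}$$

The first step follows by adding the elements of $O$ one at a time, and the second is monotonicity.

## 3. Progress of a Greedy Step

We attach a weight to each objective and follow the total weight along the run:

$$w_i(S)=e^{sF_i(S)},\qquad W(S)=\sum_{i=1}^dw_i(S),\qquad W_t=W(\hat S_t).$$

The weights lie in $(0,1]$ and do not increase when $S$ grows. Since $W(S)=d\,e^{s\mu_s(F(S))}$ and $s<0$, each step of SOFTSAT makes $W$ as small as possible:

$$W_{t+1}\le W(\hat S_t+v)\le W_t\qquad\text{for all }v\in\mathcal V.\tag{2}$$

**Proposition 3.1** (Greedy progress)**.** *Let $s<0$, $t\ge0$ and $O\subseteq\mathcal V$ with $|O|\le K$. For every $I\subseteq\{1,\dots,d\}$,*

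$$K\,(W_t-W_{t+1})\ \ge\ \sum_{i\in I}\big(w_i(\hat S_t)-w_i(O)\big).\tag{3}$$

*In particular, whenever $W(O)\le c\le d$,*

$$W_t\le c+e^{-t/K}(d-c).\tag{4}$$

Taking all the objectives in (3) gives the familiar geometric decay (4). The freedom to choose $I$ matters at the end of the run. By then $\hat S_t$ may be better than $O$ on some objectives, and these would contribute negative terms to the full sum.

## 4. Approximation Guarantees

We present the three guarantees in the same order as MS. The last one does not depend on the first two.

**Biased expectations.** Let $\bar\mu=\max_{|S|\le K}\frac1d\sum_iF_i(S)$. In the next two statements we assume $\bar\mu>0$, since otherwise every objective vanishes on every feasible set. For $s<0$, define

$$f(s)=\frac{-s\bar\mu}{\ln\big(e^{-s\bar\mu}/e+1-1/e\big)}.$$

**Proposition 4.1** (MS, Proposition 4.3)**.** *For every $s<0$, SOFTSAT satisfies*

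$$\mu_s(F(\hat S_K))\ \ge\ \Big(1-\frac1{f(s)}\Big)\max_{|S|\le K}\mu_s(F(S)).$$

*The function $f$ is strictly increasing, with limits $1$ at $-\infty$ and $e$ at $0$.*

**Quantiles with the original budget.** The previous bound transfers to the quantile when the two criteria agree at the optimum.

**Corollary 4.2** (MS, Corollary 4.4)**.** *Suppose that $s<0$ satisfies $\mu_s(F(S^\star))=Q^\star$. Then SOFTSAT with parameter $s$ satisfies*

$$Q_p(F(\hat S_K))\ \ge\ \hat C\,\Big(1-\frac1{f(s)}\Big)\,Q^\star,\qquad\text{where }\hat C=\frac{\min_iF_i(\hat S_K)}{\max_iF_i(\hat S_K)}.$$

**Quantiles with a relaxed budget.** We now turn to the main result. We assume $Q^\star>0$, since otherwise every set meets the bound.

**Theorem 4.3** (MS, Proposition 4.5, with a sharper constant)**.** *Let $p\in(0,1]$, $s=-\ln(4d)/Q^\star$ and $K'=K\lceil\ln(4d)\rceil$. Then SOFTSAT satisfies*

$$Q_p(F(\hat S_{K'}))\ \ge\ \frac{\ln(1+1/\lceil pd\rceil)}{\ln(4d)}\,Q^\star\ \ge\ \frac{\ln(2)}{\lceil pd\rceil\ln(4d)}\,Q^\star.$$

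The algorithm, the parameter and the budget are exactly those of MS, and the range of $p$ contains theirs. To see where the constant comes from, let $\varepsilon=1/(4d)$ and let $\theta$ be the $m$-th largest final weight. When $K$ steps remain, the total weight is at most $m-\varepsilon$. These last steps remove at least $\theta-\varepsilon$, because some objective that is well served by $S^\star$ keeps a weight of at least $\theta$ throughout. At least $m\theta$ is left at the end. Hence $(m+1)\theta\le m$.

**Remark 4.4** (The published constant). In our notation, the proof in MS arrives at

$$\theta\ \le\ \frac{d-(d-m+1)(1-\varepsilon)^2}{m}\ \le\ 1-\frac1{2m}.\tag{5}$$

It then uses $-\ln(1-ax)\ge-x\ln(1-a)$ with $a=1/2$ and $x=1/m$. Convexity gives the opposite inequality, strictly so for $m\ge2$. The sharper of the two bounds in (5) does not suffice either: for $d=10$ and $m=2$ it equals $0.722\ldots$, while the announced ratio requires $\theta\le2^{-1/2}=0.707\ldots$. The published argument does prove the guarantee with $1/2$ in place of $\ln(2)$. Theorem 4.3 shows that the statement itself is correct as announced.

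## 5. Conclusion

All three guarantees of SOFTSAT follow from the one-step inequality (3). For the quantile guarantee, we applied it to all the objectives until $K$ steps remain and to a single objective afterwards. This gives a self-contained proof and a slightly better ratio.

## A. Proofs of the Results

**Proof of Proposition 3.1.** Write $S=\hat S_t$, fix $i$, and set $r_v=w_i(S+v)/w_i(S)\in(0,1]$. Multiplying (1) by $s<0$ and exponentiating gives $\prod_{v\in O}r_v\le w_i(O)/w_i(S)$. By the union bound for independent events of probabilities $1-r_v$,

$$\sum_{v\in O}\big(w_i(S)-w_i(S+v)\big)=w_i(S)\sum_{v\in O}(1-r_v)\ \ge\ w_i(S)\Big(1-\prod_{v\in O}r_v\Big)\ \ge\ w_i(S)-w_i(O).$$

The left-hand side is also non-negative. Summing over all $i$, with the lower bound $0$ for $i\notin I$, and then applying (2), we get

$$\sum_{i\in I}\big(w_i(S)-w_i(O)\big)\ \le\ \sum_{v\in O}\big(W(S)-W(S+v)\big)\ \le\ K(W_t-W_{t+1}),$$

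which is (3). For $I=\{1,\dots,d\}$ and $c\ge W(O)$, it gives $W_{t+1}-c\le(1-1/K)(W_t-c)$. Iterating from $W_0\le d$ and using $0\le1-1/K\le e^{-1/K}$ gives (4). ∎

**Proof of Proposition 4.1.** Let $g(x)=-\ln\big(1/e+(1-1/e)e^{-x}\big)$ for $x\ge0$. We have $g(0)=0$ and $g\le1$, and $g'(x)=(e-1)/(e^x+e-1)$ is strictly decreasing. Hence $g(x)/x$ decreases strictly from $1-1/e$ to $0$ on $(0,\infty)$. Its value at $x=-s\bar\mu$ is $1-1/f(s)$, which proves the claims about $f$.

Let $O$ attain $\mu^\star=\max_{|S|\le K}\mu_s(F(S))$, and note that $0\le\mu^\star\le\bar\mu$. Inequality (4) with $t=K$ and $c=W(O)$, divided by $d$, reads

$$e^{s\mu_s(F(\hat S_K))}\le1/e+(1-1/e)e^{s\mu^\star}.$$

Taking logarithms and using the concavity of $g$,

$$\mu_s(F(\hat S_K))\ \ge\ \frac{g(-s\mu^\star)}{-s}\ \ge\ \frac{g(-s\bar\mu)}{-s\bar\mu}\,\mu^\star=\Big(1-\frac1{f(s)}\Big)\mu^\star.\qquad∎$$

**Proof of Corollary 4.2.** Let $x=F(\hat S_K)$. Since $\bar\mu>0$ implies $\mu^\star>0$, Proposition 4.1 shows that $x\ne0$, so $\hat C$ is well defined. We have

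$$Q_p(x)\ge\min_ix_i=\hat C\max_ix_i\ge\hat C\,\mu_s(x).$$

It remains to apply Proposition 4.1 and $\mu^\star\ge\mu_s(F(S^\star))=Q^\star$. ∎

**Proof of Theorem 4.3.** Set

$$\hat Q=Q_p(F(\hat S_{K'})),\qquad\theta=e^{s\hat Q},\qquad\varepsilon=e^{sQ^\star}=\frac1{4d}.$$

By the definition of the quantile, at least $m$ indices satisfy $w_i(\hat S_{K'})\ge\theta$, and at most $m-1$ satisfy $w_i(S^\star)>\varepsilon$. Therefore

$$W_{K'}\ge m\theta,\qquad W(S^\star)\le m-1+d\varepsilon=m-\tfrac34,$$

and some index $j$ satisfies both $w_j(\hat S_{K'})\ge\theta$ and $w_j(S^\star)\le\varepsilon$.

*The first $K'-K$ steps.* Apply (4) with $O=S^\star$, $c=m-\frac34\ge\frac14$ and $t=K'-K$. Since $e^{-t/K}\le e\varepsilon$,

$$W_{K'-K}\ \le\ m-\tfrac34+e\big(d-\tfrac14\big)\varepsilon\ \le\ m-\tfrac34+(3d-1)\varepsilon\ =\ m-\varepsilon.$$

Here $e(d-\frac14)\le3d-1$ holds for $d=2$ because $7e<20$, and hence for all $d\ge2$ because $e<3$.

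*The last $K$ steps.* Weights do not increase, so $w_j(\hat S_t)\ge\theta$ for all $t\le K'$. By (3) with $O=S^\star$ and $I=\{j\}$, each of these steps satisfies $W_t-W_{t+1}\ge(\theta-\varepsilon)/K$. Thus

$$m\theta\ \le\ W_{K'}\ \le\ (m-\varepsilon)-(\theta-\varepsilon)\ =\ m-\theta.$$

It follows that $1/\theta\ge1+1/m$, that is,

$$\hat Q=\frac{\ln(1/\theta)}{\ln(4d)}\,Q^\star\ \ge\ \frac{\ln(1+1/m)}{\ln(4d)}\,Q^\star.$$

Finally, Bernoulli's inequality gives $(1+1/m)^m\ge2$, so $\ln(1+1/m)\ge\ln(2)/m$. ∎
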